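# The Exact Limit of Clustering-Based Precision and Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Webster and Rabin (2019) estimate Precision-Recall (PR) curves of generative models with a classifier, and observe that the earlier clustering estimator returns over-smoothed curves. In this article we determine how far that advantage extends. We consider any pair of distributions on the unit sphere of $\mathbb R^d$ whose mixture is uniform, placed in a random orientation. We prove that no clustering into $k$ cells computed without the labels gives a tighter curve than the *harmonic extensions* of the two densities at radius $\rho=\sqrt{1-k^{-2/d}}$, and that K-means attains this curve. The error is uniform over all pairs, requires no smoothness, and vanishes as $d\to\infty$ whenever $k\le e^{O(d)}$.

We then show that a classifier trained on $N$ samples, with $d^L\ll N\ll d^{L+1}$, matches the clustering curve on every pair up to $\rho^{L+1}$. No training procedure improves this guarantee by more than a factor $\pi$. For two opposite hemispheres, a linear classifier trained on $N\asymp d$ samples is worth $(1+2N/(\pi d)+o(1))^{d/2}$ clusters.

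## 1 Introduction

This work concerns the comparison of a target distribution $P$ and a generated distribution $Q$ through their PR curve. One estimator of this curve pools real and generated features, clusters them, and compares the two histograms. Another trains a classifier to tell the two sources apart. With unlimited test data, both return a curve that lies above the true one, so the lower estimate is the better one. We ask how low the first estimate can be made, with any clustering algorithm, and how many samples the second needs to match it.

**Previous Work.** PR curves and the clustering estimator are due to Sajjadi et al. (2018). Simon et al. (2019) extended the definition to general measures, proved that every classifier over-estimates the curve (their Theorem 5), and derived an estimator from this fact (their Algorithm 1). Their evidence against clustering is experimental. In particular, in their Figure 4 none of the tested numbers of clusters recovers a sharp drop in precision. Clustering remains in use, for instance in MAUVE (Pillutla et al., 2021) and, with random Voronoi cells, in PQMass (Lemos et al., 2025).

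The closest theoretical result is that of Liu et al. (2021). They show that *some* partition into $k$ cells has error $O(1/k)$ for an integral summary of a related frontier, in any dimension. That partition is built from the likelihood ratio, which a clustering algorithm does not see. Sykes et al. (2025) give upper bounds for kernel estimators of the PR curve under Sobolev assumptions. We know of no previous determination of the curve that K-means returns in high dimension, or of the best curve available without labels.

Several related ideas come from other fields. Kipnis and Reeves (2021) compare random spherical codes with Gaussian noise in Wasserstein distance, which controls Lipschitz statistics. Our results cover arbitrary measurable densities and include a converse for all partitions. For densities that depend on a single direction, our main lemma is related to the theory of typical projections (Sudakov, 1978; Diaconis and Freedman, 1984). Its proof combines a low-rank truncation in the spirit of Frieze and Kannan (1999) with a spherical harmonic expansion, a tool that Klartag and Regev (2011) used for averages over random equators.

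**Contributions and outline.** Section 2 collects standard facts about the sphere. The contributions follow.

- Section 3 proves the lower bound: no clustering computed without labels sees more than a harmonic blur of the two distributions (Theorem 3). With $e^{o(d)}$ cells, it reports perfect precision and recall even for mutually singular distributions. Theorem 4 gives an explicit bound at practical sizes.
- Section 4 shows that K-means attains the lower bound, which is therefore sharp for every pair and every slope (Theorem 5).
- Section 5 determines, within a factor $\pi$, how closely the classification algorithm can match exponentially many clusters using polynomially many samples (Theorem 6).
- Section 6 computes the limiting curves in two examples.

## 2 Notions from harmonic analysis on the sphere

Let $d\ge3$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\sigma$ be its uniform distribution. The norm of $L^2(\sigma)$ is $\|\cdot\|$. Throughout, $O$ is a Haar-distributed orthogonal matrix and $C$ is an absolute constant that may change from line to line.

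**Definition 1.** For $f\in L^2(\sigma)$, we denote by

- $f_\ell$ its projection on the spherical harmonics of degree $\ell$, a space of dimension $n_\ell$, where $n_\ell\sim d^\ell/\ell!$ for fixed $\ell$;
- $\bar f(y)=\int\frac{1-|y|^2}{|x-y|^d}f(x)\,d\sigma(x)$ its harmonic extension to $|y|<1$, with $\bar f=f$ on $\mathbb S$;
- $T_\rho f(x)=\bar f(\rho x)$ its *blur* at radius $\rho\in[0,1)$.

The following facts are classical; see Atkinson and Han (2012, Chapter 2).

**Theorem 1** (Poisson, Funk–Hecke, Laplace). *The operator $T_\rho$ is a symmetric Markov operator, and $T_\rho f=\sum_\ell\rho^\ell f_\ell$. For $f,g\in L^2(\sigma)$ and $x,x'\in\mathbb S$,*
$$\mathbb E\,f(Ox)g(Ox')=\sum_\ell\langle f_\ell,g_\ell\rangle\,G_\ell(\langle x,x'\rangle),\qquad G_\ell(t)=\mathbb E\big(t+i\xi\sqrt{1-t^2}\big)^\ell. \tag{1}$$
*Here $\xi$ is a coordinate of a uniform unit vector of $\mathbb R^{d-1}$, so $|\xi|\le1$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/(d-1)$.*

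The complex number in (1) has modulus at most one. Hence
$$|G_\ell(t)|\le|t|+\frac1{\sqrt{d-1}}\quad(\ell\ge1),\qquad |G_\ell(t)|\le t^2+\frac1{d-1}\quad(\ell\ge2). \tag{2}$$

**Theorem 2** (Dasgupta and Gupta, 2003, Lemma 2.2). *If $\Pi$ is an orthogonal projection of rank $r<d$ and $\sqrt{r/d}<b<1$, then*
$$\sigma(|\Pi x|\ge b)\le\Big(\frac{b^2d}{r}\Big)^{r/2}\Big(\frac{(1-b^2)d}{d-r}\Big)^{(d-r)/2}\le\Big(\frac{ed}{r}\Big)^{r/2}(1-b^2)^{(d-r)/2}.$$

## 3 Clustered and blurred Precision-Recall curves

By Theorem 3 of Simon et al. (2019), the point of slope $\lambda\in(0,\infty)$ on the PR curve has precision $\alpha_\lambda=(\lambda P\wedge Q)(\mathbb S)$ and recall $\beta_\lambda=\alpha_\lambda/\lambda$. It is therefore enough to study precision.

Let $P=p\sigma$ and $Q=q\sigma$, with $p,q\in L^2(\sigma)$ nonnegative, and put $\Lambda=\lambda\|p\|+\|q\|$. Replacing $p,q$ by $p\circ O,q\circ O$ does not change the true curve.

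**Definition 2.** For a measurable partition $\mathcal A=\{A_j\}$ of $\mathbb S$, the *clustered curve* of the rotated pair is
$$\alpha^{\mathcal A}_\lambda(O)=\sum_j\min\Big(\lambda\int_{A_j}p(Ox)\,d\sigma,\ \int_{A_j}q(Ox)\,d\sigma\Big).$$
The *blurred curve* at radius $\rho$ is
$$a_\lambda(\rho)=\int\min(\lambda T_\rho p,\,T_\rho q)\,d\sigma .$$
A pair of probability distributions is *balanced* if $\frac12(P+Q)=\sigma$. Equivalently, $p=1+f$ and $q=1-f$, where $|f|\le1$ and $\int f\,d\sigma=0$.

We call a clustering *label-blind* if it depends only on the mixture $\frac12(P+Q)$, on unlabelled i.i.d. samples from it, and on independent randomness. For a balanced pair, such a partition is independent of $O$. The results below, stated for a fixed partition, thus apply to every label-blind algorithm by conditioning. Cells of measure zero are discarded.

For a number of cells $k\ge1$, set
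$$D=k^{-2/d},\qquad\rho_k=\sqrt{1-D},\qquad\varepsilon=\Big(\frac{\log d}{d}\Big)^{1/4}.$$

**Theorem 3.** *For all nonnegative $p,q\in L^2(\sigma)$, all $\lambda>0$, and every partition $\mathcal A$ into at most $k$ cells,*
$$\mathbb E\big(a_\lambda(\rho_k)-\alpha_\lambda^{\mathcal A}(O)\big)_+\le20\,\Lambda\,\frac{\varepsilon}{D}.$$

The cells need not be convex or connected. For balanced pairs $\Lambda\le\sqrt2(1+\lambda)$, so the error is uniform over the pair.

The proof uses three lemmas. The first concerns the function $H(y)=\min(\lambda\bar p(y),\bar q(y))$ on the open unit ball, which satisfies $\mathbb E\,H(Oy)=a_\lambda(|y|)$.

**Lemma 1.**

1. *The function $a_\lambda$ takes values in $[0,\Lambda]$. For $0\le s<s'<1$,*
$$0\le a_\lambda(s)-a_\lambda(s')\le\Lambda\frac{s'-s}{1-s}.$$
2. *If $\mu$ is a measure of mass at most one on the open ball, with $\int yy^\top d\mu\preceq I/d$, then $\operatorname{Var}\int H(Oy)\,d\mu(y)\le3\Lambda^2/\sqrt d$.*

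*Proof.* We have $0\le a_\lambda\le\int q\,d\sigma\le\Lambda$. Monotonicity follows from $T_s=T_{s/s'}T_{s'}$ and Jensen's inequality for the concave function $\min$. Since $s'^\ell-s^\ell\le(s'-s)\sum_{j\ge0}s^j$ for every $\ell$,
$$\|H(s'\,\cdot)-H(s\,\cdot)\|\le\Lambda\frac{s'-s}{1-s}.$$
This proves the first point. It also shows that $H(s\,\cdot)$ is within $\Lambda s$ of the constant $H(0)$. By (1), (2) and Cauchy–Schwarz,
$$\operatorname{Cov}\big(H(Oy),H(Oy')\big)\le\Lambda^2\Big(|\langle y,y'\rangle|+\frac1{\sqrt{d-1}}\Big).$$
Integrating and using $\iint\langle y,y'\rangle^2d\mu\,d\mu\le1/d$ gives the second point. ∎

The next lemma is the main step. When $f$ is averaged over a randomly rotated cell, the directions in which the cell has a small second moment can be projected away, provided $f$ is replaced by its harmonic extension.

**Lemma 2.** *Let $f\in L^2(\sigma)$ and $0\le b<1$.*

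1. *Let $\nu$ be a measure of mass at most one on $\mathbb S$, let $\Pi$ be an orthogonal projection, and write $x^\perp=x-\Pi x$. Suppose that $|\Pi x|\le b$ for $\nu$-almost every $x$, and that $\int x^\perp(x^\perp)^\top d\nu\preceq I/r$ with $1\le r\le d-1$. Then*
$$\mathbb E\Big(\int\big[f(Ox)-\bar f(O\Pi x)\big]d\nu(x)\Big)^2\le\frac{6\|f\|^2}{r(1-b^2)^2}.$$
2. *If $|y|,|y'|\le b$, then*
$$\mathbb E\big(\bar f(Oy)-\bar f(Oy')\big)^2\le\frac{4|y-y'|^2+3/d}{(1-b^2)^2}\,\|f\|^2.$$

*Proof.* See Appendix A. ∎

We apply this to a partition into at most $k$ cells. Assume $D\ge20\varepsilon$, and put
$$r=\lceil\varepsilon^{-2}\rceil,\qquad b=\sqrt{\rho_k^2+4\varepsilon^2}.$$
Since $\varepsilon\le1/20$, we have $r\le2\varepsilon^{-2}\le d-1$, $b^2>r/d$ and $1-b^2\ge D/2$.

Let $\Sigma_j=\sigma(A_j)^{-1}\int_{A_j}xx^\top d\sigma$, and let $\Pi_j$ be the projection on $r$ leading eigenvectors of $\Sigma_j$. As $\Sigma_j$ has trace one, its other eigenvalues are at most $1/r$. Define
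$$y(x)=\Pi_jx\ \text{ for }x\in A_j,\qquad\Gamma=\{x\in\mathbb S:|y(x)|\le b\}.$$

**Lemma 3.** *With this notation, $\sigma(\Gamma^c)\le1/d$. Moreover, for every $f\in L^2(\sigma)$,*
$$\sum_j\mathbb E\Big|\int_{A_j\cap\Gamma}\big[f(Ox)-\bar f(Oy(x))\big]d\sigma\Big|\le5\|f\|\frac\varepsilon D.$$

*Proof.* Use Theorem 2, a union bound over the projections, and $k=D^{-d/2}$:
$$\sigma(\Gamma^c)\le\Big(\frac{1-b^2}{D}\Big)^{d/2}\Big(\frac{ed}{r(1-b^2)}\Big)^{r/2}.$$
The first factor is at most $e^{-2\varepsilon^2d}=d^{-2/\varepsilon^2}$. Since $r(1-b^2)\ge D/(2\varepsilon^2)\ge e$, the second is at most $d^{r/2}\le d^{1/\varepsilon^2}$. This proves the first claim.

For the second claim, apply Lemma 2(1) to $\Pi_j$ and to $\nu=\sigma(A_j)^{-1}\sigma|_{A_j\cap\Gamma}$. The $j$-th term is then at most $2\sqrt6\,\sigma(A_j)\|f\|\varepsilon/D$. ∎

*Proof of Theorem 3.* If $D<20\varepsilon$, the claim follows from $a_\lambda\le\Lambda$. Otherwise, let
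$$V(O)=\int_\Gamma H(Oy(x))\,d\sigma(x).$$

Restricting each cell to $\Gamma$ can only decrease $\alpha^{\mathcal A}_\lambda(O)$. In the restricted integrals, use Lemma 3 to replace $p(Ox)$ and $q(Ox)$ by $\bar p(Oy(x))$ and $\bar q(Oy(x))$. A minimum of integrals is at least the integral of the minimum, so
$$\mathbb E\big(V(O)-\alpha_\lambda^{\mathcal A}(O)\big)_+\le5\Lambda\varepsilon/D.$$

Next, $b-\rho_k\le2\varepsilon$ and $1-\rho_k\ge D/2$. Lemma 1(1) gives
$$\mathbb EV=\int_\Gamma a_\lambda(|y(x)|)\,d\sigma\ge\Big(1-\frac1d\Big)a_\lambda(b)\ge a_\lambda(\rho_k)-\frac\Lambda d-\frac{4\Lambda\varepsilon}D.$$

Finally, $\Pi_j$ commutes with $\Sigma_j$, so
$$\int_\Gamma yy^\top d\sigma\preceq\sum_j\sigma(A_j)\Pi_j\Sigma_j\Pi_j\preceq\sum_j\sigma(A_j)\Sigma_j=I/d.$$
Lemma 1(2) then gives $\mathbb E|V-\mathbb EV|\le2\Lambda\varepsilon$. The errors add up to at most $12\Lambda\varepsilon/D$. ∎

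For probability distributions, $a_\lambda(0)=\min(\lambda,1)$ is the curve of a perfect generator. If $k=e^{o(d)}$, then $\rho_k\to0$. Every label-blind clustering of subexponential size therefore reports this perfect curve in the limit, on every sequence of balanced pairs.

The lower bound also holds for multi-modal data.

**Corollary 1.** *Let $(\mathcal W,\eta)$ be a probability space. Theorem 3 remains true on $\mathcal W\times\mathbb S$ with reference measure $\eta\otimes\sigma$, where $O$ and $T_\rho$ act on the second factor.*

*Proof.* Each section of the partition at $w\in\mathcal W$ has at most $k$ cells. The clustered curve is at least the $\eta$-average of the clustered curves of the sections. Apply Theorem 3 to each section, and bound the average of their constants $\Lambda$ by Cauchy–Schwarz. ∎

For instance, any mixture of Gaussians $\mathcal N(\mu_i,S_i)$ on $\mathbb R^d$ is the image of such a product measure under $((i,R),x)\mapsto\mu_i+RS_i^{1/2}x$. Partitions of $\mathbb R^d$ pull back through this map, and the rotation acts within each mode, in whitened coordinates.

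When $k$ is small, a direct argument gives useful constants.

**Theorem 4.** *For every balanced pair and every partition into at most $k$ cells,*
$$\mathbb E\,\alpha_1^{\mathcal A}(O)\ge1-\sqrt{\frac{4\log k+3}{d}}.$$

*Proof.* Let $w_j=\sigma(A_j)$, and let $\nu_j$ be the uniform distribution on $A_j$, with mean $m_j$. For a unit vector $x'$, the even moments of $\sqrt d\langle x,x'\rangle$ under $\sigma$ are at most those of a standard normal variable. Hence
$$\int e^{\langle v,x\rangle}d\sigma\le e^{|v|^2/(2d)},\qquad\int e^{d\langle x,x'\rangle^2/4}d\sigma\le\sqrt2.$$
Restrict both integrals to $A_j$, apply Jensen's inequality, and take $v=d\,m_j$. This gives
$$|m_j|^2\le\frac{2\log(1/w_j)}d,\qquad\int\langle x,x'\rangle^2d\nu_j(x)\le\frac{4\log(1/w_j)+2\log2}d.$$
Using the first bound for $\ell=1$, and the second together with (2) for $\ell\ge2$, we obtain
$$\iint G_\ell(\langle x,x'\rangle)\,d\nu_j\,d\nu_j\le\frac{4\log(1/w_j)+3}d.$$
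Since $f_0=0$ and $\|f\|\le1$, identity (1) gives the same bound for $\mathbb E(\int f\circ O\,d\nu_j)^2$. Finally, $1-\alpha_1^{\mathcal A}(O)=\sum_jw_j|\int f\circ O\,d\nu_j|$. Conclude by Cauchy–Schwarz and $\sum_jw_j\log(1/w_j)\le\log k$. ∎

Take $d=2048$, the dimension of Inception features, and the customary $k=20$. The expected precision and recall reported at slope one then exceed $0.91$, even when their true values are $0$.

## 4 Link with K-means

K-means minimizes the inertia
$$W(\mathcal A)=\sum_j\int_{A_j}|x-m_j|^2d\sigma,$$
where $m_j$ is the centroid of $A_j$. We show that nearly minimal inertia forces near equality in Theorem 3.

**Theorem 5.** *Let $p,q,\lambda$ be as in Theorem 3.*

1. *If $\mathcal A$ has at most $k$ cells and $W(\mathcal A)\le D+\tau$ with $\tau\ge0$, then*
$$\mathbb E\big|\alpha_\lambda^{\mathcal A}(O)-a_\lambda(\rho_k)\big|\le C\Lambda\,\frac{\varepsilon+\sqrt\tau}{D}.$$
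2. *The Voronoi partition of $k$ independent uniform points satisfies $\mathbb E(W-D)_+\le C\varepsilon^4$. Consequently, the error above is at most $C\Lambda\varepsilon/D$ for an optimal K-means partition, and also on average for this random partition.*

*Proof.* Both curves lie in $[0,\Lambda]$, so we may assume $D\ge20\varepsilon$ and use the notation of Lemma 3. Write $m(x)=m_j$ on $A_j$. Then
$$\int|m|^2d\sigma=1-W(\mathcal A)\ge\rho_k^2-\tau.$$
The eigenvalue bound on $\Sigma_j$ and Jensen's inequality give $|m_j-\Pi_jm_j|^2\le1/r\le\varepsilon^2$. The mean of $y$ on $A_j$ is $\Pi_jm_j$. Together with $\sigma(\Gamma^c)\le1/d$, this yields
$$\int\langle y,m\rangle\,d\sigma\ge\int|m|^2d\sigma-\varepsilon^2,\qquad\rho_k^2-\tau-\varepsilon^2\le\int|y|^2d\sigma\le\rho_k^2+5\varepsilon^2.$$
It follows that
$$\int|y-m|^2d\sigma\le7\varepsilon^2+\tau,\qquad\int_\Gamma(b-|y|)^2d\sigma\le\int_\Gamma(b^2-|y|^2)\,d\sigma\le6\varepsilon^2+\tau.$$

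Let $c_j$ be a point of norm $\rho_k$ closest to $m_j$. On $A_j\cap\Gamma$,
$$|y-c_j|\le2|y-m|+(b-|y|)+(b-\rho_k).$$
Hence $\sum_j\int_{A_j\cap\Gamma}|y-c_j|\,d\sigma\le10\varepsilon+3\sqrt\tau$.

On $\Gamma$, replace $f(Ox)$ by $\bar f(Oy(x))$ using Lemma 3, and then by $\bar f(Oc_j)$ using Lemma 2(2). The set $\Gamma^c$ contributes at most $2\|f\|/d$ in expectation. We obtain
$$\sum_j\mathbb E\Big|\int_{A_j}f(Ox)\,d\sigma-\sigma(A_j)\bar f(Oc_j)\Big|\le C\|f\|\frac{\varepsilon+\sqrt\tau}D.$$
Apply this to $p$ and $q$. Since $\mathbb EH(Oc_j)=a_\lambda(\rho_k)$ for every $j$,
$$\mathbb E\,\alpha^{\mathcal A}_\lambda(O)\le a_\lambda(\rho_k)+C\Lambda(\varepsilon+\sqrt\tau)/D.$$
Theorem 3 and the identity $|z|=z+2(-z)_+$ complete the first point.

The second point is Shannon's (1959) random coding argument. Put $D'=D(2d^2)^{2/d}$, so that $D\le D'\le D+C\varepsilon^4$. If $D'\ge1$, use $W\le1$. Otherwise, let $t=\sqrt{1-D'}$.

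The area of a cap $\{\langle x,u\rangle\ge t\}$ is at least the volume of its base. The volume of the unit $d$-ball is at most twice that of the unit $(d-1)$-ball. The cap therefore has $\sigma$-measure at least $(1-t^2)^{d/2}/(2d)=d/k$.

The caps around $k$ independent uniform points $u_j$ thus leave uncovered a set $B$ with $\mathbb E\sigma(B)\le e^{-d}$. Using $tu_j$ in place of the centroid of the $j$-th Voronoi cell gives $W\le D'+4\sigma(B)$, which proves the claim. ∎

For probability distributions, $\alpha_\lambda/(1+\lambda)$ is a 1-Lipschitz function of $\lambda/(1+\lambda)$. A finite grid of slopes therefore turns Theorem 5 into a statement about the whole curve. For balanced pairs, $k\le e^{O(d)}$ and optimal K-means partitions,
$$\sup_{\lambda>0}\frac{|\alpha_\lambda^{\mathcal A}(O)-a_\lambda(\rho_k)|}{1+\lambda}\longrightarrow0\quad\text{in probability.}$$

## 5 The classification algorithm

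We turn to Algorithm 1 of Simon et al. (2019), applied to a balanced pair. Its training set consists of $N$ independent pairs $(Z_i,U_i)$ with $U_i\in\{0,1\}$, $Z_i\sim\sigma$ and $\mathbb E[2U_i-1\mid Z_i]=f(Z_i)$. It learns a score $F$ and, with unlimited test data, returns
$$\alpha_\lambda^F=\inf_t\big\{\lambda P(F<t)+Q(F\ge t)\big\}.$$
We allow $F$ to use independent randomness at each evaluation. Such a score still over-estimates the true curve.

The worst-case deficit of the best training procedure, relative to the blurred curve, is
$$\Delta(d,N,\rho)=\inf_{\text{procedures}}\ \sup_{\text{balanced pairs}}\ \mathbb E\,\sup_{\lambda>0}\frac{\alpha^F_\lambda-a_\lambda(\rho)}{1+\lambda}.$$
By Theorems 3 and 5, this compares $N$ training samples with the best label-blind clustering into about $(1-\rho^2)^{-d/2}$ cells.

**Theorem 6.** *Fix $\rho\in(0,1)$ and an integer $L\ge0$. If $N/d^L\to\infty$ and $N/d^{L+1}\to0$ as $d\to\infty$, then*
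$$\frac{\rho^{L+1}}\pi-o(1)\le\Delta(d,N,\rho)\le\rho^{L+1}+o(1).$$

Thresholds at integer powers of $d$ are familiar from kernel regression on the sphere (Ghorbani et al., 2021). The lower bound here applies to every training procedure.

*Proof. Upper bound.* Let $g=T_\rho f$, and let $(Y_{\ell,a})_{a\le n_\ell}$ be an orthonormal basis of the harmonics of degree $\ell$. Set
$$\hat g=\sum_{\ell=1}^L\rho^\ell\sum_{a=1}^{n_\ell}\Big(\frac1N\sum_{i=1}^N(2U_i-1)Y_{\ell,a}(Z_i)\Big)Y_{\ell,a}.$$
Each empirical mean is unbiased for $\langle f,Y_{\ell,a}\rangle$ and has variance at most $1/N$. Hence
$$\mathbb E\|\hat g-g\|^2\le\rho^{2(L+1)}+\frac{n_1+\dots+n_L}N.$$

To score a point $x$, draw $\tilde x$ from the Markov kernel $T_\rho$ at $x$ and return $F=\hat g(\tilde x)$. By symmetry of the kernel, $\tilde x$ has density $1+g$ under $P$ and $1-g$ under $Q$.

Use the threshold $t=(1-\lambda)/(1+\lambda)$. The resulting error exceeds $a_\lambda(\rho)$ by the integral of $(1+\lambda)|g-t|$ over the set where $\mathbb 1_{\hat g\ge t}\ne\mathbb 1_{g\ge t}$. On this set $|g-t|\le|\hat g-g|$. Thus $\alpha_\lambda^F-a_\lambda(\rho)\le(1+\lambda)\|\hat g-g\|$ for all $\lambda$ at once.

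*Lower bound.* We construct a random balanced pair and use the slope $\lambda=1$. Put $\ell=L+1$ and $n=n_\ell$. For $\zeta\sim\mathcal N(0,I_n)$, let
$$h=n^{-1/2}\sum_a\zeta_aY_{\ell,a}.$$
Each $h(x)$ is standard normal, since $\sum_aY_{\ell,a}(x)^2=n$. Fix $M\ge1$, let $\psi(z)$ be $Mz$ clipped to $[-1,1]$, and define
$$\mu=\int\psi(h)\,d\sigma,\qquad f=\frac{\psi(h)-\mu}{1+|\mu|}.$$
Then $f$ defines a balanced pair, and $|f-\psi(h)|\le2|\mu|$.

For any fixed $\chi:\mathbb S\to[-1,1]$, the variable $\langle\chi,\psi(h)\rangle$ is a centered, $M/\sqrt n$-Lipschitz function of $\zeta$. By Gaussian concentration it is sub-Gaussian with variance parameter $M^2/n$. In particular $\mathbb E\mu^2\le M^2/n$.

We first show that the classifier detects nothing. For a score $F$, put $\chi_t(x)=2\Pr(F(x)\ge t)-1$. Then
$$1-\alpha_1^F=\sup_t\langle\chi_t,f\rangle.$$
The functions $\chi_t$ are pointwise ordered, so their $L^1$ distances are the differences of their integrals. They therefore admit a $1/n$-net in $L^1$ with at most $2n$ elements.

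The points $Z_i$ and the seed of the training procedure are independent of $\zeta$. Given them, the labels select one of at most $2^N$ scores. The maximal inequality for sub-Gaussian variables, applied to the union of their nets, gives
$$\mathbb E(1-\alpha_1^F)\le M\sqrt{\frac{2\log(2^{N+1}n)}n}+\frac1n+\frac{2M}{\sqrt n}=o(1),$$
uniformly over training procedures.

We next bound the blurred curve. Let $c=\mathbb E[\gamma\psi(\gamma)]$, where $\gamma$ is standard normal. Since $|f|\le1$,
$$1-a_1(\rho)=\int|T_\rho f|\,d\sigma\ge\langle T_\rho f,f\rangle\ge\rho^\ell\|f_\ell\|^2\ge\rho^\ell\big(2c\langle f,h\rangle-c^2\|h\|^2\big).$$
We have $\mathbb E\|h\|^2=1$ and $|\mathbb E\langle f,h\rangle-c|\le2M/\sqrt n$. The right-hand side therefore has expectation $\rho^\ell c^2+o(1)$.

Combining the two estimates gives $\liminf\Delta\ge\rho^\ell c^2/2$. Finally, $c^2\to2/\pi$ as $M\to\infty$. ∎

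For any fixed accuracy and any fixed exponential growth rate of $k$, polynomially many training samples therefore match every label-blind clustering on every balanced pair. The number needed for accuracy $\delta$ is governed by the exponent $\log(1/\delta)/\log(1/\rho)$.

## 6 Examples

In this section $\gamma,\gamma'$ are independent standard normal variables, and $d\to\infty$ with $\rho_k\to\rho<1$. We consider balanced pairs with $f(x)=\varphi_d(\sqrt d\,x_1)$. Here $\varphi_d$ is a step function with two fixed values whose jump location converges, and $\varphi$ is its limit.

A draw from $T_\rho$ at $x$ has the form $\tilde x=tx+\sqrt{1-t^2}\,u$, where $u$ is a uniform unit vector orthogonal to $x$ and independent of $t$. The identities $\mathbb EG_1(t)=\rho$ and $\mathbb EG_2(t)=\rho^2$ show that $t$ has mean $\rho$ and variance $(1-\rho^2)/d$.

Given $\sqrt d\,x_1=s$, the variable $\sqrt d\,\tilde x_1$ thus converges in law to $\rho s+\sqrt{1-\rho^2}\,\gamma'$. The density of $\sqrt d\,x_1$ converges in $L^1$ to the normal density. Therefore
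$$a_\lambda(\rho_k)\to\mathbb E\min\big(\lambda(1+\varphi^\rho(\gamma)),\,1-\varphi^\rho(\gamma)\big),\qquad\varphi^\rho(s)=\mathbb E\,\varphi\big(\rho s+\sqrt{1-\rho^2}\,\gamma'\big). \tag{3}$$

**Opposite hemispheres.** Let $P$ and $Q$ be uniform on $\{x_1>0\}$ and $\{x_1<0\}$. The true curve is reduced to the origin. Formula (3) with $\varphi=\operatorname{sign}$ has the value $\frac2\pi\arccos\rho$ at slope one. The best label-blind clustering therefore reports
$$\alpha_1=\beta_1=\frac2\pi\arcsin\big(k^{-1/d}\big)+o(1).$$

Compare this with the linear score $F(x)=\langle w,x\rangle$, where $w=\frac1N\sum_i(2U_i-1)Z_i$ and $N/d\to\kappa\in(0,\infty)$. Chebyshev's inequality gives $\sqrt d\,w_1\to\sqrt{2/\pi}$ and $N(|w|^2-w_1^2)\to1$ in probability.

The normalized score and $\sqrt d\,x_1$ are thus asymptotically jointly normal, with squared correlation $\rho^2=2\kappa/(2\kappa+\pi)$. Since $\varphi^\rho$ is increasing, thresholding the limiting score is optimal, and $\alpha^F_\lambda$ also converges to (3). The two methods return the same limiting curve when
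$$k^{2/d}=1+\frac{2N}{\pi d}+o(1).$$

| Reported $\alpha_1$ (true value $0$) | Clusters required | Samples for the linear score |
|---|---|---|
| $1/2$ | $(\sqrt2+o(1))^d$ | $(\pi/2+o(1))\,d$ |
| $1/3$ | $(2+o(1))^d$ | $(3\pi/2+o(1))\,d$ |

**Mode dropping.** We imitate the CelebA experiment in Figure 4 of Simon et al. (2019). Let $Q$ be uniform on a cap of measure $0.8$, let $Q'$ be uniform on its complement, and let $P=0.6\,Q+0.4\,Q'$. This pair is balanced, and its PR set is a rectangle with maximal precision $1$ and maximal recall $0.6$.

For every $\rho<1$, both $1+\varphi^\rho$ and $1-\varphi^\rho$ are strictly positive. Dividing (3) by $\lambda$ and letting $\lambda\to0$ shows that the limiting curve has maximal recall $1$. The over-estimated recall seen in that experiment thus occurs here for every label-blind algorithm and every exponential number of clusters.

## 7 Discussion and future work

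We have identified the best PR curve that clustering can return when the pooled features reveal nothing about how the two distributions differ. It is the curve of their harmonic extensions at radius $\sqrt{1-k^{-2/d}}$. K-means attains it, and so do random Voronoi cells. The classification approach matches it to any fixed accuracy with polynomially many samples, and Theorem 6 limits any further improvement from better training.

**Discussion.** Some symmetry assumption is needed for a lower bound against all clusterings. If $P$ and $Q$ occupy separate, visible modes of the mixture, two clusters can recover their curve. Corollary 1 shows that the obstruction persists for discrepancies inside modes.

Our statements about clustering concern its bias with exact cell probabilities. Finite histograms add a separate sampling error. The error terms in Theorems 3 and 5 are not numerically informative at $d=2048$, where Theorem 4 should be used.

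**Perspectives.** We do not know the optimal error rate in Theorem 3, or the exact constant between $1/\pi$ and $1$ in Theorem 6. Also, Lemma 2 holds for arbitrary measures on the sphere, including empirical ones. The spectra of the cells could therefore lead to a diagnostic, computable without labels, of how much a given clustering blurs the curve.

## Appendix A. Proof of Lemma 2

For $y,y'$ in the closed unit ball, let
$$t=\langle y,y'\rangle,\qquad z=t+i\xi\sqrt{|y|^2|y'|^2-t^2},\qquad K_\ell(y,y')=\mathbb Ez^\ell.$$
By Theorem 1,
$$\mathbb E\,\bar f(Oy)\bar f(Oy')=\sum_\ell\|f_\ell\|^2K_\ell(y,y'). \tag{4}$$
The series converges absolutely because $|z|\le1$. The term $\ell=0$ cancels in both claims, so we take $\ell\ge1$.

For real $w$ with $|w|<1$, we have the polynomial identity
$$z^\ell-w^\ell-\ell w^{\ell-1}(z-w)=(z-w)^2\sum_{j=0}^{\ell-2}(j+1)w^jz^{\ell-2-j}.$$
The last sum has modulus at most $(1-|w|)^{-2}$. Moreover $\mathbb Ez=t$ and $\mathbb E|z-w|^2\le(t-w)^2+1/(d-1)$. Hence, uniformly in $\ell$,
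$$\big|K_\ell(y,y')-w^\ell-\ell w^{\ell-1}(t-w)\big|\le\frac{(t-w)^2+1/(d-1)}{(1-|w|)^2}. \tag{5}$$

*First point.* By (4), the quantity to bound equals $\sum_{\ell\ge1}\|f_\ell\|^2e_\ell$, where
$$e_\ell=\iint\big[K_\ell(x,x')-2K_\ell(x,\Pi x')+K_\ell(\Pi x,\Pi x')\big]\,d\nu(x)\,d\nu(x').$$
Apply (5) to each of the three terms with $w=\langle\Pi x,\Pi x'\rangle$, so that $|w|\le b^2$. Their inner products are $w+\langle x^\perp,x'^\perp\rangle$, $w$ and $w$. The terms $w^\ell$ cancel, and
$$e_\ell\le\ell\iint w^{\ell-1}\langle x^\perp,x'^\perp\rangle\,d\nu\,d\nu+\frac{\iint\langle x^\perp,x'^\perp\rangle^2\,d\nu\,d\nu+4/(d-1)}{(1-b^2)^2}.$$

The second double integral is at most $1/r$ by the second-moment assumption. The same assumption and Cauchy–Schwarz give $|\int g\,x^\perp d\nu|^2\le r^{-1}\int g^2d\nu$ for every scalar function $g$. Apply this to each coordinate of the tensor $(\Pi x)^{\otimes(\ell-1)}$. The first term then equals
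$$\ell\,\Big|\int(\Pi x)^{\otimes(\ell-1)}\otimes x^\perp\,d\nu\Big|^2\le\frac{\ell\,b^{2(\ell-1)}}r\le\frac1{r(1-b^2)}.$$
Since $r\le d-1$, we conclude that $e_\ell\le6/(r(1-b^2)^2)$.

*Second point.* We have $K_\ell(y,y)=|y|^{2\ell}$. Applying (5) with $w=t$ gives
$$K_\ell(y,y)-2K_\ell(y,y')+K_\ell(y',y')\le\big|y^{\otimes\ell}-y'^{\otimes\ell}\big|^2+\frac2{(d-1)(1-b^2)^2}.$$
By telescoping,
$$\big|y^{\otimes\ell}-y'^{\otimes\ell}\big|\le\ell b^{\ell-1}|y-y'|\le\frac{2|y-y'|}{1-b^2}.$$
Since $2/(d-1)\le3/d$, the claim follows from (4). ∎
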